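# A linear bound on the diameter of the transportation polytope with 2×2 pivots only

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that any two vertices of an $m\times n$ transportation polytope are joined by a path of $O(m+n)$ edges, each of which changes only a $2\times2$ submatrix. In the worst case this order of magnitude is best possible.

---

The transportation problem (TP), which goes back to Hitchcock [6], asks for a cheapest way to ship a commodity from $m$ sources with supplies $r_i>0$ to $n$ destinations with demands $c_j>0$, where $\sum_i r_i=\sum_j c_j$. Its feasible solutions are the $m\times n$ matrices $X=(x_{ij})$ with

$$\sum_{j=1}^n x_{ij}=r_i\quad(1\le i\le m),\qquad \sum_{i=1}^m x_{ij}=c_j\quad(1\le j\le n),\qquad X\ge0 .$$

They form the *transportation polytope*, whose vertices and edges make up its *skeleton*. The *restricted skeleton* has the same vertices, but only those edges whose two ends agree outside a $2\times2$ submatrix.

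A polynomial bound on the diameter of the skeleton follows from the work of Dyer and Frieze [4]. Stougie [8] proved the bound $O(\max\{m,n\}^3)$ and stressed that it holds even for the restricted skeleton. The bound for the skeleton was then made quadratic by van den Heuvel and Stougie, lowered to $8(m+n-2)$ by Brightwell, van den Heuvel and Stougie [2], and lowered to $4(m+n-2)$ by Hurkens; see the survey [3]. Finally, Borgwardt, De Loera and Finhold [1] proved the Hirsch bound $m+n-1$, which is sharp.

The proofs of these linear bounds insert prescribed variables into the basis, however long the resulting cycles are. A single step may change $2\min\{m,n\}$ entries, so these paths need not lie in the restricted skeleton. For that graph we know of no subquadratic bound in the literature.

We prove that the restricted skeleton has diameter $O(m+n)$, for all supplies and demands. Thus Stougie's theorem, in its strong form, holds with the optimal exponent. In particular, one can walk between any two vertices while making only $O(m+n)$ changes of matrix entries in total, where [1] guarantees $O(mn)$. Our constant is very large and we do not compute it. On the way we obtain an explicit bound, $24d(n+qm)$ for all integers $q\ge2$ and $d\ge 0$ with $q^d\ge m$. We also observe that the Hirsch bound itself fails for the restricted skeleton.

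From [8] we take the use of caterpillars, and from [2] the plan of creating common leaves in two solutions and deleting them. With $2\times2$ pivots a single common leaf may be expensive, so we create many at once.

We begin with standard facts. The rows and columns are the *nodes* of the problem. The *weight* $w(v)$ of a node is its supply or demand, and $w(S)$ is the total weight of a set $S$ of nodes. The *excess* $e(S)$ is the weight of the rows in $S$ minus the weight of the columns in $S$. A problem is *non-degenerate* if $e(S)\ne0$ for every non-empty proper subset $S$ of the node set $V$. Let $G(X)$ be the bipartite graph on $V$ with an edge $ij$ whenever $x_{ij}>0$. For the next lemma see [7] and [3, Section 2.2].

**Lemma 1** *A feasible solution $X$ is a vertex if and only if $G(X)$ is a forest. In a non-degenerate problem this forest is a spanning tree. Two distinct vertices $X,Y$ are adjacent if and only if $G(X)\cup G(Y)$ has exactly one cycle.*

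In a non-degenerate problem we identify a vertex with its graph and call it a *tree of the problem*. A *pivot* on a path $(x,u,v,y)$ of such a tree raises the flow on $xy$ and $uv$, and lowers it on $xu$ and $vy$, until one of the last two edges disappears. Throughout, the word pivot has only this meaning. Pivots are reversible and are exactly the edges of the restricted skeleton.

It suffices to bound the diameter for non-degenerate problems. Indeed, perturb the weights of a degenerate problem slightly, so that it becomes non-degenerate and every feasible basis of the new problem is feasible for the old one. Every old vertex arises from such a basis: choose costs for which it is the unique optimum, and take an optimal basis of the new problem. Two bases related by a pivot give old vertices that are supported on a common graph with a single cycle, of length four. These vertices are therefore equal or adjacent in the restricted skeleton. (At a degenerate vertex the $2\times2$ submatrix may contain two zeros. Permutation matrices show that this must be allowed.)

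From now on all problems are non-degenerate. Let $D(m,n)$ be the largest diameter of the restricted skeleton of a problem with at most $m$ rows and $n$ columns. Two ways of passing to a smaller problem will be used constantly. Both preserve non-degeneracy.

*Restricting.* Let $S$ be a subtree of a tree $X$, with at least two nodes. We identify subtrees with their node sets. Give each $v\in S$ as its new weight the total flow on the edges of $S$ at $v$. Then $S$ is a tree of this *restricted problem*, and any sequence of pivots in it is also a sequence of pivots in the whole problem. The nodes outside $S$ are called *frozen*. The *cluster* of $v\in S$ is its component in $X$ after the edges of $S$ are deleted. The new weight of $v$ is the absolute excess of its cluster. A node with no frozen neighbour keeps its weight.

*Merging.* In a problem with at least three nodes, a row and a column have different weights. To *merge* them, delete the lighter and subtract its weight from the heavier. The trees of the new problem correspond to those trees of the old one in which the lighter node is a leaf attached to the heavier. So any sequence of merges prescribes a part of some tree. In particular, we can *merge down* a non-empty proper subset $Z$ of nodes, by merging within $Z$ until only rows or only columns are left. The weights of the survivors add up to $|e(Z)|$.

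**Lemma 2** *Let $K$ be the smallest subtree containing $k\ge1$ given nodes. After at most $|K|$ pivots within $K$, the smallest subtree containing them has at most $4k$ nodes.*

PROOF. Call a node of $K$ special if it is given or has degree at least 3 in $K$. Suppose $K$ has a path $(x,u,v,y)$ with $u,v$ not special. A pivot on this path removes $u$ and $v$ from the smallest subtree. When no such path is left, there are fewer than $2k$ special nodes, joined by fewer than $2k$ paths with at most one inner node each. $\square$

A *caterpillar* is a tree with a path, its *backbone*, to which all other nodes are adjacent. The next lemma and its proof are essentially Lemma 4 of [8].

**Lemma 3** *From a tree with $N$ nodes, at most $N$ pivots lead to a caterpillar whose backbone starts at a prescribed node.*

PROOF. Let $P$ initially be an edge at that node. If a node $x$ is at distance 2 from $P$, pivot on a path $(x,u,v,y)$ with $vy$ an edge of $P$. If $xu$ disappears, then $x$ is now adjacent to $P$. If $vy$ disappears, replace it in $P$ by $(v,u,x,y)$. In both cases the ends of $P$ stay the same, and more nodes are within distance 1 of $P$. $\square$

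We next show that any set of nodes can be separated from the rest at linear cost.

**Lemma 4** *Let $U$ be a non-empty proper subset of the $N$ nodes. From any tree, at most $3N$ pivots lead to a tree with a subtree $S$ such that each cluster is contained in $U$ or disjoint from $U$, and $S\cap U$ consists only of rows if $e(U)>0$ and only of columns if $e(U)<0$.*

PROOF. Give $U$ one colour and $V\setminus U$ another. An edge is *pure* if its ends have the same colour, and *mixed* otherwise. Apply Lemma 3 and put $S=V$. We keep $S$ a caterpillar, and we freeze only leaves of $S$ whose edge is pure, so every cluster has one colour. Degrees and leaves below refer to $S$.

Let $B$ be a largest component of the graph formed on $S$ by the mixed edges. While $S$ has a pure edge, we use the first of the following cases that applies.

CASE 1. *Some leaf has a pure edge.* Freeze it.

CASE 2. *Some pure edge $uv$ has both ends of degree 2.* Pivot on the path $(x,u,v,y)$ through it. By symmetry suppose that $xu$ disappears. Then $u$ is a leaf at $v$. Freeze $u$, so that $v$ becomes a leaf at $y$.

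If neither case applies, then $|B|\ge2$, and there is a pure edge $uv$ with $u\in B$. Neither $u$ nor $v$ is a leaf. Let $x$ be a leaf at $u$ if there is one. Otherwise $u$ has degree 2, and we let $x$ be its neighbour other than $v$. In both situations $xu$ is mixed. Choose a neighbour $y\neq u$ of $v$ by the same rule. At least one of $x,y$ is a leaf, since Case 2 does not apply.

CASE 3. *The edge $vy$ is mixed.* Pivot on $(x,u,v,y)$. The new edge $xy$ is pure. By symmetry suppose that $xu$ disappears. If $x$ was a leaf, it is now a leaf at $y$, and we freeze it. Otherwise $y$ was a leaf and $u$ is now a leaf at $v$. We freeze $u$, and $y$ takes its place on the backbone.

CASE 4. *The edge $vy$ is pure.* Then $y$ is not a leaf, so $v$ has degree 2. Hence $y$ has degree at least 3 and carries a leaf $z$, of the other colour. Pivot on $(u,v,y,z)$. If $uv$ disappears, freeze the leaf $v$; its place on the backbone is taken by $z$. If $yz$ disappears, then $z$ becomes a leaf at $u$ and joins $B$.

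In every case $S$ remains a caterpillar. A node that is frozen had at most one mixed edge before the step, and all other mixed edges survive. So a step either lowers $|S|$ by one and $|B|$ by at most one, or keeps $|S|$ and raises $|B|$. Thus $2|S|-|B|$ decreases, and there are at most $2N$ steps.

At the end all edges of $S$ are mixed, so $S\cap U$ is one side of the bipartition of $S$. The sign of $e(U)$ determines which. $\square$

**Lemma 5** *Let $U\subset V$ and $z\notin U$, where $e(U)$ and $e(\{z\})$ have opposite signs and $|e(U)|<w(z)$. From any tree, at most $6|V|$ pivots lead to a tree in which every edge leaving $U$ ends at $z$.*

PROOF. Apply Lemma 4 to $U$, and restrict to the subtree $(S\cap U)\cup(V\setminus U)$. In this problem apply Lemma 4 to $U'=(S\cap U)\cup\{z\}$. The excess of $U'$ has the sign of $e(\{z\})$, and $z$ is the only node of $U'$ with that sign. Hence $U'$ becomes the cluster of $z$. $\square$

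We say that $U$ has been *split off at $z$*. The tree is then the union of the subtrees $U\cup\{z\}$ and $V\setminus U$. The two restricted problems depend only on $U$ and $z$, and all nodes except $z$ keep their weights.

**Lemma 6** *If $q\ge2$ and $d\ge0$ are integers with $m\le q^d$, then $D(m,n)\le24d(n-1+qm)$.*

PROOF. We use induction on $d$. A problem with one row has only one tree. For $d\ge1$, let $X,Y$ be two trees, and divide the rows into at most $q$ non-empty groups of size at most $q^{d-1}$.

Suppose that there are at least two groups, and let $G$ be one of them. Sort the columns by non-decreasing weight. Let $J$ be the longest initial segment with $w(J)<w(G)$, and let $z$ be the next column. By non-degeneracy, $U=G\cup J$ satisfies $0<e(U)<w(z)$.

The leaves attached to $G$ in $X$ have total weight less than $w(G)$, so there are at most $|J|$ of them. Restrict $X$ to these leaves, all rows, the at most $m-1$ columns that are not leaves, and $J\cup\{z\}$. This subtree has at most $2(m+|J|)$ nodes, and the nodes of $U\cup\{z\}$ keep their weights. By Lemma 5 we can split off $U$ at $z$ with $12(m+|J|)$ pivots. Do the same in $Y$, and continue with the next group in the problem on $V\setminus U$.

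The sets $J$ are disjoint and have at most $n-1$ elements together. So after at most $24(n-1+qm)$ pivots, both trees are divided into the same subproblems, one for each group. Their sizes $m_k\times n_k$ satisfy $\sum m_k=m$ and $\sum(n_k-1)=n-1$. Now apply the induction hypothesis to each. $\square$

**Corollary 1** *In a problem with $N$ nodes, let $G$ be a non-empty set of rows. Assign some columns to rows of $G$, so that the weight assigned to each $i\in G$ is less than $w(i)$. From any tree, at most $6N+D(|G|,N)$ pivots make every assigned column a leaf at its row. The same holds with rows and columns interchanged.*

PROOF. Suppose $G$ does not contain all rows. Extend the set of assigned columns to a maximal set $J$ of columns with $w(J)<w(G)$, and split off $G\cup J$ at a column outside $J$. We may therefore assume that $G$ is the set of all rows. A tree with the required leaves exists, by merging, and it is at distance at most $D(|G|,N)$. $\square$

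Lemma 6 gives $O(N\log N)$ for a problem with $N$ nodes, and $O(N)$ if one side is smaller than the other by a fixed power of $N$. To remove the logarithm in general, we pack many nodes into subtrees of very small excess. A few nodes can carry all these subtrees, so Corollary 1 moves them at constant average cost. They then exchange nodes of nearly equal weight, which keeps their excesses small.

In Lemmas 7–9 we fix a constant $\gamma>0$, let $N$ be sufficiently large, and put $s=\lceil N^{1/200}\rceil$. Implied constants may depend on $\gamma$. Lemma 6 with $q=s$ and $d=200$ gives

$$D(m,n)=O(n+sm)\qquad\text{for } m\le N. \tag{1}$$

Call a node *heavy* if its weight is at least $1/s$. A problem is *$N$-flat* if it has at most $N$ nodes, all of weight at most 1, including at least $N/s$ heavy rows and at least $N/s$ heavy columns.

Given a subtree $K$ of a tree, a *piece* is a component that remains when $K$ is deleted. Its *root* is its node adjacent to $K$. Its *mass* is the flow on the edge joining it to $K$, which equals its absolute excess.

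**Lemma 7** *In an $N$-flat problem let $R$ be a set of at least $\gamma N$ rows and $A$ a set of at least $\gamma N$ columns. From any tree, $O(N)$ pivots lead to a tree with a subtree $K$ and $T$ disjoint unions of pieces, called tapes, such that:*

*(a) each tape has at most $L$ nodes, where $L\le2s^{13}$ is an integer and $T=\Theta(N/L)$;*

*(b) the tapes contain $\Omega(N)$ nodes of $R$ and $\Omega(N)$ nodes of $A$;*

*(c) $K$ contains $H$ disjoint row–column pairs, called stations, where $|K|\le5H$ and $T\le sH=O(T)$, and each station node has weight at least $1/(2s)$ in the restriction to $K$;*

*(d) the pieces of a tape have total mass at most $4/s^3$ and are attached to nodes of one station, and each station carries at most $s$ tapes;*

*(e) each piece of a tape is a caterpillar whose backbone starts at its root.*

PROOF. Put $\ell=s^4$ and $g=s^3$.

*Step 1: small clusters.* Assign the columns of weight less than $1/(2s^2)$ to $\lceil N/s\rceil$ heavy rows, at most $s$ to each. Make them leaves and freeze them. By Corollary 1 and (1) this costs $O(N)$ pivots. Do the same with the rows of weight less than $1/(2s^2)$. All remaining weights now lie in $[1/(2s^2),1]$.

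Apply Lemma 3 and restrict to the backbone. Each backbone node carried at most $2s^2$ leaves, so its cluster has at most $(2s^2+1)(s+1)\le\ell$ original nodes. Cut the backbone into $O(N/\ell)$ subpaths, each accounting for at most $\ell$ original nodes, and apply Lemma 2 to the ends of each subpath. We obtain a subtree with $M=\Theta(N/\ell)$ nodes. Each of its clusters has at most $\ell$ nodes and excess in $[-1,1]$.

*Step 2: choosing the tapes.* This step uses no pivots. At least $\gamma N/(2\ell)=\Omega(M)$ clusters contain at least $\gamma N/(2M)=\Omega(\ell)$ nodes of $R$ each, and the same holds for $A$. So we can partition the clusters into *blocks* of one or two clusters, such that $\Omega(M)$ blocks are *rich*: they contain $\Omega(\ell)$ nodes of $R$ and $\Omega(\ell)$ nodes of $A$.

The excesses of the blocks lie in $[-2,2]$ and add up to zero. Order the blocks so that all partial sums $\sigma_k$ lie in $[-2,2]$, by always adding a block whose sign opposes the current sum when that sum is non-zero. Divide $[-2,2]$ into $g^2$ intervals of equal length. Cut the sequence of blocks into *windows* of $g^3$ blocks, the last possibly shorter.

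In a window with blocks $a+1,\dots,b$, start with $k=a$. Let $k'\le b$ be the last index for which $\sigma_{k'}$ lies in the same interval as $\sigma_k$. The blocks $k+1,\dots,k'$ form a *run*, possibly empty, of absolute excess at most $4/g^2$. If $k'<b$, discard block $k'+1$ and repeat with $k=k'+1$. No interval is used twice, so the window yields at most $g^2$ runs and at most $g^2$ discarded blocks. In all there are $O(M/g)$ runs and $O(M/g)=o(M)$ discarded blocks.

Call a run *long* if it has more than $g^2$ blocks, and *short* otherwise. One of the two kinds contains $\Omega(M)$ rich blocks.

If the long runs do, let the long runs of each window form a tape, and put $L=2g^3\ell$. Otherwise fill tapes with short runs one at a time, closing a tape as soon as it has $g$ runs or at least $g^2$ blocks. This gives $O(M/g^2)$ tapes, and we put $L=4g^2\ell$. In both cases (a) and (b) hold. Also, each tape consists of at most $g$ runs, so its absolute excess is at most $4/g$.

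*Step 3: building the tree.* Form $H=\lceil T/s\rceil$ stations, each from a heavy row and a heavy column. Discard the tapes that contain a station node. Only $2HL=o(N)$ nodes can be lost, so (a), (b) and $T\le sH=O(T)$ hold for the remaining tapes. Unfreeze the clusters containing station nodes, so that these nodes regain their original weights. The restricted problem has at most $M+2H\ell=O(N/\ell)$ nodes. By (1), any of its trees can be reached in $O(N)$ pivots.

We choose this tree as follows. Assign at most $s$ tapes to each station. Merge down each tape, and merge its survivors into the appropriate node of its station. A station node loses at most $4/s^2$ of its weight. Then merge the two nodes of each station, and complete the tree arbitrarily. Each station is now an edge with flow at least $1/s-4/s^2\ge1/(2s)$.

Apply Lemma 2 to the $H$ station nodes that survived these merges. This affects neither the tapes nor the station edges. Let $K$ be the resulting subtree together with the other $H$ station nodes. Then (c) and (d) hold. Finally, unfreeze the tapes and apply Lemma 3 inside each of their pieces, which gives (e). $\square$

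Fix a tree as in Lemma 7, a constant integer $\Delta\ge1$, and a set of *marked* nodes in the tapes, each of degree at most $\Delta$. Number the nodes of each tape $1,2,\dots$, one piece after another. Within a piece, follow the backbone from the root, and list directly after each backbone node its neighbours off the backbone. Then parents precede their children, and the children of a marked node are among the next $\Delta-1$ nodes.

A *schedule* partitions the tapes into *teams* of one or two, and gives each tape an integer *delay* $\lambda\ge0$. At time $t\in\{0,\dots,2L\}$ a tape *displays* its node numbered $\Delta t-\lambda$, if there is one. A *slot at time $t$* is a marked row and a marked column displayed at that time by the two tapes of a team. Put $\delta=s^{-16}$. Two rows, or two columns, are *similar* if their weights lie in the same interval $[k\delta,(k+1)\delta)$ with $k$ an integer. An edge is *pendant* if one of its ends is a leaf.

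**Lemma 8** *Fix a schedule and a matching $F$ between marked rows and marked columns. Suppose that the two nodes of each pair in $F$ are displayed at a common time, and are similar to the nodes of some slot at that time, with different slots for different pairs. Then $O(N)$ pivots lead to a tree in which every pair of $F$ is a pendant edge. The implied constant may depend on $\Delta$.*

PROOF. Restrict to $K$ and the tapes. Give each team a *home* station, with at most $s$ teams per station. Every piece will be owned by a team, initially the team of its tape.

We work in rounds $t=0,\dots,2L$. In round $t$ each tape *opens* its nodes numbered $\Delta t-\lambda,\dots,\Delta t-\lambda+\Delta-1$, so its opened nodes always form an initial segment. At most one of them has unopened children in the original tree, namely the last opened backbone node. If there is such a node, we call it the *head* of the tape. Between rounds we maintain the following.

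1. $K$ is a subtree, and every piece is attached to a station node. Pieces with no opened node are as they were initially.
2. Every other piece has an opened root and is attached to the home of its owner. Its unopened nodes form their original subtrees, hanging from heads.
3. Each head lies in a piece of its own team, and its path to the root has at most 12 nodes.

We also ensure that the pieces of a team always have total mass $O(s^{-3})$. Between the operations below, a station will carry only untouched pieces of at most $s$ tapes, pieces of at most $s$ teams at home, and pieces of at most $2s$ visiting teams. Its load is thus $O(s^{-2})$, which is negligible compared with the weight $1/(2s)$ in Lemma 7(c).

Consider round $t$. For a team $\theta$, let $Z_\theta$ consist of the nodes it opens in this round and the paths from its previous heads to their roots. Then $|Z_\theta|\le2\Delta+24$. Together with $K$, these disjoint sets form a subtree with $O(T)$ nodes. For the duration of the round we restrict to this subtree. A displayed marked node has all its neighbours in it, and so keeps its original weight. All its children are opened in this round, so it never becomes a head.

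We use two operations in this restricted problem.

*Relocation* moves the pieces of every $Z_\theta$ to a station prescribed for $\theta$, within the limits above. Freeze each piece except for its root. By Corollary 1, make the roots that are columns into leaves at the prescribed station rows, and freeze them. Treat the roots that are rows likewise. Finally, pass to a tree on $K$ in which the two nodes of each station are merged. By (1) all this takes $O(T+sH)=O(T)$ pivots. Afterwards each station is an edge with flow at least $1/(2s)-O(s^{-2})$.

*Rebuilding* acts on one or two sets $Z_\theta$ whose pieces are at the same station. If there are two, they first exchange a pair of similar displayed nodes. Each set is then merged down, and its survivors are merged into the station nodes. The station edge and the old pieces form a subtree with $O(1)$ nodes. In the restriction to it, both station nodes weigh at least the flow on the station edge, so they are heavier than all the new pieces together. The merges therefore describe a tree of this small problem, and we reach it in $O(1)$ pivots by Lemma 6. The flow on the station edge plus the mass attached to its row does not change. So this flow stays at least $1/(2s)-O(s^{-2})$ when several rebuildings follow each other.

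After a rebuilding, the pieces of a set have total mass equal to its absolute excess. Hence the mass owned by a team grows by at most $\delta$ if there is an exchange, and does not grow otherwise.

By the hypothesis on $F$, there is a permutation $\pi$ of the marked nodes displayed at time $t$ that preserves similarity classes and maps each chosen slot onto its pair of $F$. Let $\pi$ fix all other nodes. We replace every $Z_\theta$ by $\pi(Z_\theta)$ as follows.

A cyclic permutation is a product of two involutions, so $\pi$ is a product of two involutions that preserve similarity classes. We carry them out in turn. Each set contains at most two displayed nodes. Thus the transpositions of one involution that involve two different sets form a multigraph of maximum degree 2 on the teams, and this is a union of three matchings. For each matching, relocate so that matched teams share a station, with at most $s$ such couples per station and all other teams at home. Then perform the exchanges by rebuilding.

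After these six stages, each pair of $F$ displayed at time $t$ lies in a single set $Z_\theta$. Relocate all teams home and rebuild each set once more, merging its pair of $F$ first if it has one. That pair is now a pendant edge of the whole tree, and we freeze its leaf permanently. In each new piece apply Lemma 2 to the root and the at most two heads. These nodes lie in $Z_\theta$, so this costs $O(1)$ pivots per team. Properties 1–3 now hold again.

Over all rounds, the mass of a team is at most $8/s^3+6\delta(2L+1)=O(s^{-3})$, as required. The total number of pivots is $(2L+1)\cdot O(T)=O(N)$. $\square$

It remains to find one matching that suits two trees. We choose the schedules at random, in the spirit of Valiant's routing through random intermediate positions [9]. We use the following consequence of the Efron–Stein inequality [5]: a function of $k$ independent random variables that changes by at most $b$ when one variable is changed has variance at most $kb^2/2$.

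**Lemma 9** *Let $X$ and $Y$ be trees of two $N$-flat problems, not necessarily the same. Let $R$ be a set of at least $\gamma N$ rows and $A$ a set of at least $\gamma N$ columns that belong to both problems. Then there is a matching of $\Omega(N)$ pairs in $R\times A$ that can be made to consist of pendant edges by $O(N)$ pivots from $X$, and also by $O(N)$ pivots from $Y$.*

PROOF. Apply Lemma 7 to $X$, with resulting parameters $L,T$. Then apply it to $Y$ and the parts of $R$ and $A$ that lie in the tapes of $X$, with a smaller $\gamma$ and resulting parameters $L',T'$. Mark the nodes of $R\cup A$ that, in both trees, lie in a tape and have degree at most $\Delta$. At most $4N/\Delta$ nodes violate the degree condition. So for a large enough constant $\Delta$ there are $\Omega(N)$ marked rows and $\Omega(N)$ marked columns.

Put two marked nodes in the same *class* if they are similar in both problems. There are $O(s^{32})$ classes. Below, $\alpha$ is a class of rows, $\beta$ is a class of columns, $L<t\le2L$ and $L'<t'\le2L'$.

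Each tape of $X$ independently chooses a uniform delay in $\{0,\dots,2\Delta L-1\}$ and a uniform label in $\{1,\dots,T\}$. Two tapes form a team if they are the only two with their label. All other tapes stay alone. A given marked node is displayed at time $t$ with probability exactly $1/(2\Delta L)$. Two given tapes form a team with probability $T^{-1}(1-1/T)^{T-2}\ge1/(3T)$. Choose a schedule for $Y$ independently in the same way.

Let $a(\alpha,t,t')$ count the nodes of $\alpha$ displayed at time $t$ in $X$ and at time $t'$ in $Y$, and define $a(\beta,t,t')$ likewise. Let $b(\alpha,\beta,t)$ count the slots of $X$ at time $t$ that lie in $\alpha\times\beta$, and define $b'(\alpha,\beta,t')$ for $Y$. At most $NL$ pairs of nodes share a tape of $X$, so

$$\mathbb E\,a(\alpha,t,t')=\frac{|\alpha|}{4\Delta^2LL'},\qquad
\mathbb E\,b(\alpha,\beta,t)\ge\frac{|\alpha||\beta|-NL}{12\Delta^2L^2T}\ge\frac{\kappa|\alpha||\beta|}{NL}-O(1)$$

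for a constant $0<\kappa\le1/(4\Delta^2)$. The corresponding formulas hold for $a(\beta,t,t')$ and $b'$, with the same $\kappa$ if it is small enough.

We look for non-negative integers $f(\alpha,\beta,t,t')$ with

$$\begin{aligned}
\sum_\beta f&\le a(\alpha,t,t'), &\qquad \sum_\alpha f&\le a(\beta,t,t'),\\
\sum_{t'}f&\le b(\alpha,\beta,t), & \sum_t f&\le b'(\alpha,\beta,t').
\end{aligned}\tag{2}$$

Start with $f=\lfloor\kappa|\alpha||\beta|/(NLL')\rfloor$. There are $O(s^{90})=o(N)$ quadruples, so $\sum f=\Omega(N)$. If the right-hand sides in (2) are replaced by their expectations, each inequality holds up to an additive $O(1)$.

Each right-hand side depends on $O(N)$ independent choices, and changes by at most 2 when one choice is changed. Its standard deviation is therefore $O(\sqrt N)$. There are $O(s^{77})$ inequalities, so the expected sum of their violations is $O(s^{77}\sqrt N)=o(N)$. Fix schedules for which this sum is $o(N)$. Lower values of $f$ that occur in violated inequalities, one unit at a time, until (2) holds. We still have $\sum f=\Omega(N)$.

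By the first line of (2) we can choose disjoint pairs, $f(\alpha,\beta,t,t')$ of them in $\alpha\times\beta$ with both nodes displayed at time $t$ in $X$ and at time $t'$ in $Y$. By the second line, this matching satisfies the hypothesis of Lemma 8 for both trees. $\square$

We now return to arbitrary weights. The implied constants are absolute from here on.

**Lemma 10** *Let $X,Y$ be trees of a problem with $N$ nodes, where $N$ is sufficiently large. With $O(N)$ pivots, the task of joining $X$ to $Y$ can be reduced to the same task in at most two restricted problems, whose numbers of nodes $N_k$ satisfy*

$$\sum_k(N_k-1)\le N-1-N/200 .$$

PROOF. By symmetry assume that $n\ge m$. Sort and scale so that $c_1\le\dots\le c_n$ and $c_{\lceil n/2\rceil}=1$. Put $\Lambda=n^{1/1000}$, and call a row *large* if its weight is at least $\Lambda$.

CASE 1. *The large rows have total weight at least $n/16$.* Let $G$ be a minimal set of large rows with $w(G)\ge n/16$. Then $|G|\le n/(16\Lambda)+1$. A row $i\in G$ can take $\lfloor r_i/2\rfloor\ge r_i/4$ columns of weight at most 1 as leaves. So we can assign $\lfloor n/64\rfloor\ge N/200$ such columns to $G$. Apply Corollary 1 to both trees. By Lemma 6 with $q=\lceil\Lambda\rceil$ and $d=1000$, this costs $O(N)$ pivots. Freezing the common leaves gives the required smaller problem.

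CASE 2. *The large rows have total weight less than $n/16$.* The total supply $W$ is then at most $2\Lambda n$. Let $J$ be the set of columns $j$ with $n/2<j\le3n/4$, so $|J|\ge n/5$. At least $n/4$ columns come after $J$. Hence the weights in $J$ lie in $[1,8\Lambda]$, and $w(J)\le W-n/4$. The rows that are not large thus have total weight greater than $w(J)$. Take a maximal set $G$ of them with $w(G)<w(J)$, and one more such row $z$. In both trees split off $U=G\cup J$ at $z$.

Set aside the problem on $V\setminus U$, and let $P$ be the problem on $U\cup\{z\}$. We repeatedly create common leaves in the two trees of $P$ and freeze them, writing $P$ for the problem that remains.

Suppose that fewer than $n/10$ nodes have been frozen, and that $P$ has $\mu$ rows. We claim that $O(\mu)$ pivots produce $\Omega(\mu)$ common leaves. Repeating this until at least $n/10$ nodes are frozen costs $O(N)$ pivots in all, and proves the lemma.

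Each frozen leaf has removed or changed just one column, so $P$ still has at least $n/10$ columns of weight at least 1. Its rows weigh less than $\Lambda$, so $n/(10\Lambda)\le\mu\le n$. Put $k=\lfloor\mu/10\rfloor$. Let $R$ be the set of all rows of $P$, and let $A$ consist of $k$ lightest columns of $P$. Restrict each of the two trees to the subtree consisting of:

- all rows, and all columns that are not leaves;
- the columns of $A$, and some $k$ columns of weight at least 1;
- for every row that carries a leaf outside $A$, one such leaf.

Each of these subtrees has at most $N'=4\mu$ nodes, and its columns keep their weights. Its rows therefore have total weight at least $k$. Those of weight at least $1/40$ contribute at least $k-\mu/40\ge\mu/20$, so there are at least $\mu/(20\Lambda)$ of them.

Divide all weights by $8\Lambda$. Then all weights are at most 1, and at least $N'/(80\Lambda)$ rows and as many columns have weight at least $1/(320\Lambda)$. For large $n$ we have $(N')^{1/200}\ge320\Lambda$, so both restricted problems are $N'$-flat. Apply Lemma 9 with $\gamma=1/50$. After $O(\mu)$ pivots, a matching of $\Omega(\mu)$ pairs in $R\times A$ is pendant in both restricted trees.

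Let $ij$ be such a pair, and consider either tree. We check that $ij$ is also pendant in the tree of $P$. The column $j$ has no neighbour outside the subtree. If the row $i$ has none either, there is nothing to prove. Otherwise the subtree was chosen to include a leaf at $i$ outside $A$, and this leaf weighs at least as much as $j$. The restricted weight of $i$ is then at least that of $j$, so the leaf end of $ij$ is $j$, as needed.

Finally, the leaf end of a pendant edge in a tree of $P$ is its lighter end in $P$. It is therefore the same node in both trees, which proves the claim. $\square$

The main result now follows by induction.

**Theorem 1** *There is an absolute constant $C$ such that the restricted skeleton of every $m\times n$ transportation polytope has diameter at most $C(m+n-1)$.*

PROOF. We may assume non-degeneracy. Let Lemma 10 hold for $N\ge N_0$, with at most $C_1N$ pivots. By Lemma 6 we can choose $C\ge200C_1$ so that the theorem holds whenever $N=m+n<N_0$. For $N\ge N_0$, Lemma 10 and induction on $N$ bound the distance between two trees by

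$$C_1N+C(N-1-N/200)\le C(N-1).\qquad\square$$

The order of magnitude cannot be improved for any $2\le m\le n$. Let all demands be 1, and let the supplies be integers that differ by at most one. Take the vertex that assigns the columns to the rows in order, and shift its columns cyclically by $\lfloor n/2\rfloor$. The two vertices differ in at least $n-1$ columns, while an edge of the restricted skeleton changes only two. Their distance is therefore at least $(n-1)/2$.

Nor can one take $C=1$, as one can for the full skeleton by [1]. Let $n\ge6$, $m=n-1$, $r_i=n$ and $c_j=n-1$. This problem is non-degenerate. Let $X$ be the path with $x_{ii}=n-i$ and $x_{i,i+1}=i$, and obtain $Y$ by shifting the columns cyclically by 3. No edge of $Y$ joins nodes at distance 1 or 3 in $X$. So after one pivot all $m+n-1$ edges of $Y$ are still missing, and at least $m+n$ pivots are needed.

The best constant in Theorem 1 remains open. Our paths also take no account of costs, so they do not give a pivot rule for the simplex method.
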